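# APPROXIMATION SCHEMES FOR VIRTUAL PRIVATE NETWORK DESIGN: THE BALANCED CASE AND A REDUCTION TO RENT-OR-BUY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *virtual private network design* (VPND), every node of an undirected network has a bound on the traffic it may send and a bound on the traffic it may receive. One has to fix a path for each ordered pair of nodes and reserve, at minimum cost, enough capacity for all traffic patterns within these bounds. The problem is NP-hard even in the *balanced* case, where the two kinds of bounds have equal totals. For this case Eisenbrand, Grandoni, Oriolo, and Skutella gave a 2-approximation. We prove the following. (1) Balanced VPND has a deterministic polynomial-time approximation scheme, and so does VPND whenever the two totals are within a constant factor of each other. The reason is that, in any graph, a near-optimal solution of such an instance is described by a matrix of hubs of constant size. (2) For arbitrary totals and every fixed $\varepsilon>0$, an $\alpha$-approximation algorithm for single-sink rent-or-buy yields a $(1+\varepsilon)\alpha$-approximation algorithm for VPND on the same graphs. Hence VPND has exactly the same approximation threshold as its special case with one sending node. (3) Assuming the randomized Gap Exponential Time Hypothesis, the exponent in the running time of a scheme as in (1) must grow both with the ratio of the totals and with $1/\varepsilon$.

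**Key words.** approximation schemes, network design, hose model, rent-or-buy

**AMS subject classifications.** 68W25, 68Q17, 90C27

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph on $n$ nodes with edge costs $c:E\to\mathbb Q_{\ge0}$. Each node $v$ has thresholds $b_{out}(v),b_{in}(v)\in\mathbb Z_{\ge 0}$, encoded in binary. A nonnegative traffic matrix $D$ is *valid* if, for all $v$,

$$\sum_{w\ne v}D(v,w)\le b_{out}(v)\qquad\text{and}\qquad\sum_{w\ne v}D(w,v)\le b_{in}(v).$$

A solution of the *(asymmetric) virtual private network design* problem consists of a path $P_{vw}$ for each ordered pair of distinct nodes and capacities $u(e)$ that accommodate every valid matrix routed on these paths. Its cost is $\sum_e u(e)c(e)$, and $OPT$ denotes the minimum cost. The model is due to Fingerhut, Suri, and Turner [10] and Duffield et al. [6].

Put $S=\sum_v b_{out}(v)$ and $R=\sum_v b_{in}(v)$. Reversing all traffic exchanges $S$ and $R$, so we assume $R\ge S\ge1$. We call $R/S$ the *imbalance* of the instance. Three cases are relevant here.

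*Balanced thresholds, $R=S$.* The cheapest reservation whose support is a tree can be found in polynomial time, and it costs at most $3\,OPT$ [18]. Eisenbrand, Grandoni, Oriolo, and Skutella [8] used Hu's 2-commodity flow theorem to show that routing through one hub is a $(1+R/S)$-approximation, which gives the ratio 2 for $R=S$. Rothvoß and Sanità [21] proved that the balanced case is NP-hard. To our knowledge, no ratio below 2 has been published for it.

*One sending node.* If only one node $v_0$ has a positive output threshold, VPND is the *single-sink rent-or-buy* problem (SROB) with root $v_0$, buying factor $S$, and demands $b_{in}$. This contains the Steiner tree problem, and so has no approximation scheme unless P = NP [4].

*Arbitrary thresholds.* The approximation ratio was lowered from 5.55 [17] to 4.74 [7], to 3.55 [8], and to 2.80 [13].

**Simplifying assumptions and a reformulation.** As in [8, 17], we imagine $b_{out}(v)$ unit *senders* and $b_{in}(v)$ unit *receivers* at each node $v$. They form the sets $\mathcal S$ and $\mathcal R$, which we call the two *sides*, and their members are the *terminals*. When speaking of paths or distances we identify a terminal with its node. Our approximation algorithms never list the terminals one by one. We write $\ell(u,v)$ for the shortest path distance and $st(X)$ for the cost of an optimum Steiner tree on $X\subseteq V$.

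A *cover* assigns an edge set $E_t\subseteq E$ to each terminal $t$ such that $E_s\cup E_r$ connects $s$ to $r$ for all $s\in\mathcal S$ and $r\in\mathcal R$. Its cost is $\sum_t c(E_t)$. A cover is *uniform* if terminals on the same side and at the same node have the same set. Giving all such terminals the cheapest of their sets makes any cover uniform at no extra cost. The following lemma is the usual description of capacities by matchings [8], combined with König's theorem.

**Lemma 1.** *$OPT$ is the minimum cost of a cover. A uniform cover can be turned into a solution of no larger cost in polynomial time. A solution can be turned into a cover of no larger cost in time polynomial in the input size and $S+R$.*

*Proof.* Given a uniform cover, let $u(e)$ be the number of terminals $t$ with $e\in E_t$. If $v$ has a sender $s$ and $w\neq v$ has a receiver $r$, choose $P_{vw}$ in $E_s\cup E_r$. All other pairs carry no traffic. Any traffic on $e$ originates at a node whose senders own $e$ or ends at a node whose receivers own $e$. Hence the load of $e$ is at most $u(e)$.

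Conversely, take a solution and an edge $e$. Form the bipartite graph on $\mathcal S\cup\mathcal R$ in which $s$ and $r$ are adjacent if they are at different nodes and their path uses $e$. A matching in this graph defines a valid traffic matrix, so it has at most $u(e)$ edges. By König's theorem there is a vertex cover with at most $u(e)$ terminals. Put $e$ into the sets of these terminals. Doing so for every $e$ ensures that $E_s\cup E_r$ contains the path from $s$ to $r$. □

We use SROB in its standard form [19, 17]. Given a root $v_0$, a buying factor $M$, and demands $w(v)$, all integers being encoded in binary, find a tree $C\ni v_0$, the *core*, that minimizes

$$M\,c(C)+\sum_v w(v)\,\ell(v,C).$$

This is equivalent to VPND with one sending node and $S=M$. Indeed, an edge whose paths serve total demand $x$ needs capacity $\min\{M,x\}$. This function is concave, so cycle canceling turns any routing into a tree routing of no larger cost in polynomial time. In a tree routing the edges with $x\ge M$ form a core.

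**Contribution of this paper.** Our first result replaces the factor 2 for balanced thresholds, and the factor $1+R/S$ for bounded imbalance, by $1+\varepsilon$.

**Theorem 1.** *For all fixed $\lambda\ge1$ and $\varepsilon>0$, there is a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm for VPND on instances with $R/S\le\lambda$.*

The algorithm, given in section 3, searches for a matrix of nodes. Each sender buys a Steiner tree to one row of the matrix, and each receiver buys a Steiner tree to one column. Both routing schemes of [8] have this form. The single hub is a $1\times1$ matrix, and the randomized algorithm of [8] uses one row of sampled receivers. We show that a matrix whose size depends only on $\lambda$ and $\varepsilon$ comes within $1+\varepsilon$ of the optimum. The size we obtain is triply exponential in $\lambda/\varepsilon$, so the scheme is of theoretical interest only.

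In section 4 we remove the bound on the imbalance. Up to an error of $\varepsilon\,OPT$, every instance splits into one instance of bounded imbalance and constantly many instances of SROB.

**Theorem 2.** *Let $\mathcal C$ be a class of graphs with edge costs, and suppose that SROB has a polynomial-time $\alpha$-approximation algorithm on $\mathcal C$. Then, for every fixed $\varepsilon>0$, VPND has a polynomial-time $(1+\varepsilon)\alpha$-approximation algorithm on $\mathcal C$. The reduction is deterministic, and it also applies to guarantees in expectation.*

Since SROB is a special case of VPND, the infimum of the ratios achievable in polynomial time is the same for the two problems, on every class $\mathcal C$. Theorem 2 does not by itself lower the ratio for unbounded imbalance: the SROB algorithm of [9], with the Steiner tree algorithm of [3], also has ratio 2.80. It does show that every algorithm for SROB, including any approximation scheme for a special class of graphs, carries over to VPND.

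In section 5 we show that the exponent in Theorem 1 must depend on both parameters. Here $|I|$ denotes the size of the instance.

**Theorem 3.** *Assume the randomized Gap Exponential Time Hypothesis (Gap-ETH), and let $f$ be any function.*

(i) *No algorithm for VPND has ratio $1.01$ and running time $f(\lambda)|I|^{o(\lambda)}$ on instances of imbalance $\lambda$, even if there is only one sending node.*

(ii) *No algorithm computes, given $\varepsilon>0$ and a balanced instance, a $(1+\varepsilon)$-approximate solution in time $f(\varepsilon)|I|^{o(1/\varepsilon)}$.*

All three proofs start from a normal form for covers, which we derive in section 2.

**Related work.** In the symmetric version of the problem, each node has one threshold for its total traffic [16]. Goyal, Olver, and Shepherd [12] proved that a single hub is optimal in that version. For asymmetric thresholds, Rothvoß and Sanità [21] gave a $(2+\varepsilon R/S)$-approximation, and showed that some tree reservation costs at most $2\,OPT$. Grandoni, Rothvoß, and Sanità [14] reduced VPND, even with concave costs, to single-sink network design at the loss of a factor 2. This is the closest predecessor of Theorem 2. Eisenbrand, Grandoni, Rothvoß, and Schäfer [9] gave an approximation scheme for connected facility location when the number of clients is $O(M)$, which corresponds to Theorem 1 with one sending node.

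We borrow several techniques. Lemma 4 is the argument of Borchers and Du [2], applied at the top of a tree only. The search for a gap in a rapidly decreasing sequence of thresholds is modeled on the strong regularity lemma of Alon, Fischer, Krivelevich, and Szegedy [1]. The radius in section 4 is chosen by averaging, as in region growing [11]. Section 5 uses a coverage reduction in the style of Guha and Khuller [15]. Balancing an instance by extra terminals behind expensive edges follows the idea of the hardness proof in [21].

## 2. A normal form via matroid union

In a general cover, the path from $s$ to $r$ may switch between $E_s$ and $E_r$ many times. A *tree cover* assigns to each terminal $t$ a tree $T_t$ containing $t$, possibly without edges, such that $T_s$ and $T_r$ share a node for all $s\in\mathcal S$ and $r\in\mathcal R$. We pass from covers to tree covers with the following classical result; see [22, Chapter 42].

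**Theorem 4 (matroid union).** *Consider finitely many matroids on a finite ground set $\mathcal K$, with rank functions $\mathrm{rk}_i$. The maximum total size of pairwise disjoint sets $F_i$, with $F_i$ independent in the $i$th matroid, equals*

$$\min_{Y\subseteq\mathcal K}\Big(|\mathcal K\setminus Y|+\sum_i \mathrm{rk}_i(Y)\Big).$$

*Given independence tests, optimal sets $F_i$ and a minimizer $Y$ can be found in polynomial time.*

**Lemma 2.** *Every cover can be turned into a tree cover of no larger cost, in time polynomial in the size of $G$ and $S+R$.*

*Proof.* The *parts* of a terminal $t$ are the connected components of the graph formed by $E_t$ and the node $t$. The part containing $t$ is its *home*, and the others are *loose*. Parts of different terminals are regarded as different objects. If no part is loose, spanning trees of the homes form a tree cover. It therefore suffices to reduce the number of loose parts without increasing the cost.

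This proof does not use $R\ge S$. So we may assume that the senders have at least as many loose parts as the receivers. Let $\mathcal K\neq\emptyset$ be the set of loose parts of the senders.

For each pair $(s,r)$, fix a *chain*: a sequence of distinct parts of $s$ and $r$, leading from the home of $s$ to the home of $r$, in which consecutive parts share a node. A chain exists because $E_s\cup E_r$ connects $s$ to $r$. Parts of the same terminal are disjoint, so the chain alternates between parts of $s$ and parts of $r$.

For each receiver $r$, define a multigraph whose nodes are the parts of $r$ and whose edge set is $\mathcal K$. If a loose part $K$ of a sender $s$ occurs in the chain of $(s,r)$, then the edge $K$ joins its two neighbors in that chain. Otherwise $K$ is a loop. Let $\mathrm{rk}_r$ be the rank function of the graphic matroid of this multigraph. Then $\mathrm{rk}_r(\mathcal K)$ is at most the number of loose parts of $r$, and hence

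$$\sum_{r\in\mathcal R}\mathrm{rk}_r(\mathcal K)\le|\mathcal K|.$$

Apply Theorem 4 to these matroids. The set $Y=\emptyset$ has value $|\mathcal K|$, and $Y=\mathcal K$ has value at most $|\mathcal K|$. So we can choose a nonempty minimizer $Y$. Equality in Theorem 4 forces $F_r\cap Y$ to be a basis of $Y$ in the matroid of $r$, for every $r$.

Now take each part in $Y$ away from its sender, and add the parts in $F_r\cap Y$ to $E_r$. The cost does not increase, because the sets $F_r$ are disjoint. The senders lose $|Y|$ loose parts. The receivers gain none, since each part added to $E_r$ is not a loop and thus meets an existing part of $r$.

Finally, suppose that a part $K\in Y$ occurs in the chain of $(s,r)$. Since $F_r\cap Y$ spans $K$, the two neighbors of $K$ in the chain are connected in the new set $E_r$. Hence the new sets form a cover. □

In sections 3 and 4 we analyze a fixed tree cover $(T_t)$ of cost $OPT$. For each sender-receiver pair we fix a *meeting node* $\mu(s,r)=\mu(r,s)$ common to $T_s$ and $T_r$. If $OPT=0$, all terminals are at distance zero from one another and there is nothing to do. Otherwise we scale the costs, for the analysis only, so that $OPT=S$. As $R\ge S$, this gives

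$$\frac1S\sum_{s\in\mathcal S}c(T_s)\le1\qquad\text{and}\qquad\frac1R\sum_{r\in\mathcal R}c(T_r)\le\frac1S\sum_{r\in\mathcal R}c(T_r)\le1. \tag{1}$$

We also need a simple way of cutting up a tree.

**Lemma 3.** *For $\gamma>0$, the nodes of a tree $T$ in $G$ can be partitioned into at most $1+2c(T)/\gamma$ sets, each of diameter at most $\gamma$ with respect to $\ell$.*

*Proof.* Traverse $T$ by a closed walk of length $2c(T)$. Group the nodes according to the interval $[i\gamma,(i+1)\gamma)$ in which they are first visited. □

## 3. An approximation scheme for bounded imbalance

A *hub matrix* $H$ is a matrix whose entries are nodes of $G$, with repetitions allowed. Let $H_{i*}$ and $H_{*j}$ be the sets of nodes in row $i$ and column $j$. Define

$$\mathrm{cost}(H)=\sum_{v}b_{out}(v)\min_i st(\{v\}\cup H_{i*})+\sum_v b_{in}(v)\min_j st(\{v\}\cup H_{*j}).$$

Every row meets every column, so the Steiner trees in this expression form a uniform cover. The following algorithm has a parameter $h$.

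**Algorithm 1.**

(1) *For each $h\times h$ hub matrix $H$, compute $\mathrm{cost}(H)$ using the Dreyfus–Wagner algorithm* [5].

(2) *For a cheapest $H$, return the corresponding uniform cover and the solution obtained from it by Lemma 1.*

There are $n^{h^2}$ matrices, and each Steiner tree problem has at most $h+1$ terminals. So the running time is polynomial for fixed $h$, and Theorem 1 follows from the next statement.

**Theorem 5.** *For all $\lambda\ge1$ and $0<\varepsilon\le1$ there is an integer $h\le 2^{2^{2^{O(\lambda/\varepsilon)}}}$ such that every instance with $R/S\le\lambda$ has an $h\times h$ hub matrix of cost at most $(1+\varepsilon)OPT$.*

The plan is to sort the terminals into a bounded number of classes. Each terminal keeps the upper portion of its own tree and copies the lower portion from a representative of its class. The difficulty is that every sender representative must meet every receiver representative *within* the lower portions. Enlarging the lower portions makes a failure less likely for each pair, but it creates more classes and thus more pairs. We escape this circle by finding a large gap between frequently and rarely used places in the trees.

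We begin with the lemma that separates the upper from the lower portion.

**Lemma 4.** *Let $T$ be a tree containing a node $t$, let $P$ be a nonempty set of nodes of $T$, and let $g\ge1$ be an integer. There are a set $A\subseteq P$ with $|A|\le2^g$ and edge sets $U,W$ such that $U$ connects $t$ to every node of $A$, $W$ connects every node of $P$ to some node of $A$, and*

$$c(U)+c(W)\le(1+1/g)\,c(T).$$

*Proof.* Root $T$ at $t$ and delete all subtrees that avoid $P$. Attach a new leaf to each node of $P$, and split nodes with more than two children, using edges of cost zero in both cases. Then suppress the nodes with one child. What remains is an initial path from $t$, possibly trivial, followed by a binary tree. Its inner nodes have two children each, and its leaves correspond to $P$.

For an inner node $v$, let $\pi(v)$ be the path that goes to the right child of $v$ and then always to the left until it reaches a leaf. For a leaf $v$, let $\pi(v)$ be trivial. These paths are pairwise edge-disjoint. Hence, for some $i\in\{1,\dots,g\}$, the paths $\pi(v)$ with $v$ at depth $i$ cost at most $c(T)/g$ in total.

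Let $\Phi$ consist of the nodes of depth $i$ and the leaves of smaller depth, so that $|\Phi|\le2^i$. Let $A$ be the set of ends of the paths $\pi(v)$, $v\in\Phi$. Let $U$ consist of these paths and all edges above $\Phi$, including the initial path. Let $W$ consist of all edges below $\Phi$. Only the paths $\pi(v)$, $v\in\Phi$, are counted twice. Mapping these sets back to $T$ proves the claim. □

**Constants.** Set

$$g=\lceil50\lambda/\varepsilon\rceil,\quad \eta=1/g,\quad k=2^g,\quad\gamma=\frac{\eta}{6k},\quad q=1+\frac2\gamma,\quad L=\frac{2q}{\eta}.$$

Starting from $\theta_0=1$, define

$$h_j=\Big(1+\frac{2q}{\theta_j}\Big)^k,\qquad\theta_{j+1}=\frac{\eta^3}{2q\,h_j^2},$$

and put $h=h_L$. The numbers $q$, $L$, $1/\theta_j$, and $h_j$ are integers. The $\theta_j$ decrease and the $h_j$ increase. Since $\log h_{j+1}=O(k)\log h_j$ and $L=2^{O(g)}$, the number $h$ obeys the bound in Theorem 5.

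**Cells and their weights.** Partition the nodes of each tree $T_t$ by Lemma 3 into *cells* of diameter at most $\gamma$. By (1), on each side the average number of cells per terminal is at most $q$. The *weight* of a cell $Q$ of $t$ is the fraction of terminals $t'$ on the opposite side with $\mu(t,t')\in Q$. The weights of the cells of $t$ sum to 1.

For $0\le j<L$, count the cells with weight in $[\theta_{j+1},\theta_j)$, where a cell of a sender counts $1/S$ and a cell of a receiver counts $1/R$. These $L$ counts sum to at most $2q$. Fix an index $j$ whose count is at most $2q/L=\eta$.

Call a cell *heavy* if its weight is at least $\theta_j$, and *light* if its weight is below $\theta_{j+1}$. Let $P_t$ be the union of the heavy cells of $t$. A terminal is *regular* if each of its cells is heavy or light and at least one is heavy.

By the choice of $j$, at most an $\eta$-fraction of each side has a cell that is neither heavy nor light. A terminal with only light cells has more than $1/\theta_{j+1}$ cells, so such terminals make up a fraction of at most $q\theta_{j+1}\le\eta$. Thus at most a $2\eta$-fraction of each side is not regular.

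Call a pair $(s,r)$ *light* if $\mu(s,r)$ lies in a light cell of $s$ or in a light cell of $r$. Summing the weights of the light cells on both sides gives

$$\text{number of light pairs}\ \le\ 2q\,\theta_{j+1}\,SR=\frac{\eta^3}{h_j^2}\,SR. \tag{2}$$

**Lemma 5.** *There is a set $X\subseteq V$ with $|X|\le2q/\theta_j$ such that every node of every heavy cell is within distance $3\gamma$ of $X$.*

*Proof.* Let $Q_1,\dots,Q_p$ be an inclusionwise maximal family of heavy cells of senders whose pairwise distances exceed $\gamma$. Each $Q_i$ is met by the trees of at least $\theta_jR$ receivers. A cell of a receiver has diameter at most $\gamma$, so it meets at most one $Q_i$. The receivers have at most $qR$ cells in total, and therefore $p\le q/\theta_j$.

Put one node of each $Q_i$ into $X$. By maximality, every heavy cell of a sender is within distance $\gamma$ of some $Q_i$. All of its nodes are then within $3\gamma$ of $X$. Repeating the construction with the sides exchanged completes $X$. □

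**Types.** For a regular terminal $t$, apply Lemma 4 to $T_t$ and $P_t$. Join each of the at most $k$ nodes of $A$ to a nearest node of $X$ by a shortest path, and add these paths to both $U$ and $W$. Call the resulting edge sets $U_t$ and $W_t$. The set of nodes of $X$ chosen in this way is the *type* of $t$. There are at most $(1+|X|)^k\le h_j$ types. By Lemmas 4 and 5,

$$c(U_t)+c(W_t)\le(1+\eta)\,c(T_t)+6k\gamma=(1+\eta)\,c(T_t)+\eta. \tag{3}$$

The set $U_t$ connects $t$ to every node of its type, and $W_t$ connects each node of $P_t$ to some node of that type. Consequently,

$$\text{if $t$ and $t'$ have the same type, then $U_t\cup W_{t'}$ connects $t$ to all of $P_{t'}$.} \tag{4}$$

A *class* consists of all regular terminals of one type on one side. It is *large* if it contains at least an $(\eta/h_j)$-fraction of its side. Terminals in large classes are *good*, and all others are *bad*. At most a $3\eta$-fraction of each side is bad.

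**Lemma 6.** *One can choose a representative in each large class so that no pair of a sender representative and a receiver representative is light, and*

$$Z:=\sum_{t\text{ good}}\big(c(U_t)+c(W_{t^*})\big)\le(1+3\eta)\sum_{t\text{ good}}c(T_t)+2\eta(S+R),$$

*where $t^*$ denotes the representative of the class of $t$.*

*Proof.* Choose the representatives independently and uniformly from their classes. A given pair $(s,r)$ is chosen with probability at most $(h_j/\eta)^2/(SR)$. By (2), the probability that some light pair is chosen is at most $\eta$.

Since $t^*$ is uniform in the class of $t$, summing class by class gives

$$E[Z]=\sum_{t\text{ good}}\big(c(U_t)+c(W_t)\big).$$

As $Z\ge0$, some outcome without a light pair satisfies $Z\le E[Z]/(1-\eta)$. The claim follows from (3) and $\eta\le1/50$. □

*Proof of Theorem 5.* Choose representatives by Lemma 6. Let $H$ have a row for each sender representative $s^*$, a column for each receiver representative $r^*$, and the entries $\mu(s^*,r^*)$. It has at least one and at most $h$ rows and columns. Repeating rows and columns makes it $h\times h$ without changing its cost.

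The terminals $s^*$ and $r^*$ are regular and their pair is not light. Hence $\mu(s^*,r^*)\in P_{s^*}\cap P_{r^*}$. By (4), the set $U_t\cup W_{t^*}$ connects a good terminal $t$ to the entire row or column of $t^*$. So the good terminals contribute at most $Z$ to $\mathrm{cost}(H)$.

Now let $t$ be bad. Since $OPT=S$ and $S+R\le2\lambda S$, we have $Z\le(1+3\eta+4\eta\lambda)S\le2S$. The side of $t$ has at least $S/2$ good terminals. One of them, say $t_0$, therefore satisfies

$$c(T_{t_0})+c(U_{t_0})+c(W_{t_0^*})\le\frac{S+2S}{S/2}=6.$$

By (1), the opposite side has a terminal $t_1$ with $c(T_{t_1})\le1$. Its tree meets both $T_t$ and $T_{t_0}$. Thus $T_t\cup T_{t_1}\cup T_{t_0}\cup U_{t_0}\cup W_{t_0^*}$ connects $t$ to the row or column of $t_0^*$, at a cost of at most $c(T_t)+7$.

There are at most $3\eta(S+R)$ bad terminals. Altogether,

$$\mathrm{cost}(H)\le(1+3\eta)\,OPT+23\eta(S+R)\le(1+49\eta\lambda)\,OPT\le(1+\varepsilon)\,OPT.\qquad\square$$

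## 4. A reduction to single-sink rent-or-buy

When the imbalance is large, most receivers have very short trees, and the tree of every sender must pass close to each of them. We show that near these receivers all senders can use the same network, and that finding this network is a rent-or-buy problem.

A *decomposition* of an instance $I$ consists of pairwise disjoint *regions* $\Omega_1,\dots,\Omega_m\subseteq V$, where $m\ge0$, and nonempty sets of *portals* $\Pi_j\subseteq\Omega_j$. Fix an arbitrary portal $p_j\in\Pi_j$ for each $j$. The decomposition defines the following instances.

- For $1\le j\le m$, the instance $I_j$ of SROB has the graph $G$, the costs $c$, the root $p_j$, and the buying factor $S$. Each node $v\in\Omega_j$ has demand $b_{in}(v)$, and each portal in $\Pi_j$ has an additional demand of $S$.
- The instance $I_0$ of VPND is obtained from $I$ as follows. For each $j$, join $p_j$ to the other nodes of $\Pi_j$ by new *portal edges* of cost zero. Delete the receivers in $\Omega_j$, and place $S$ *dummy receivers* at $p_j$.

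**Lemma 7.** *Given a uniform cover for $I_0$ and solutions of $I_1,\dots,I_m$, one can compute in polynomial time a solution of $I$ that costs at most their sum.*

*Proof.* Extend the core for $I_j$ by a shortest path from each portal in $\Pi_j$, and call the resulting connected subgraph $C_j$. Each portal has an additional demand of $S$. So the cost of the solution of $I_j$ is at least

$$S\,c(C_j)+\sum_{v\in\Omega_j}b_{in}(v)\,\ell(v,C_j).$$

Let $(E'_t)$ be the cover for $I_0$ with all portal edges removed, and let $D_j$ be the common set of the dummy receivers at $p_j$ in it. Give each sender $s$ the set $E'_s\cup\bigcup_j(C_j\cup D_j)$. Give each receiver in $\Omega_j$ a shortest path to $C_j$, and give every other receiver $r$ the set $E'_r$.

Every sender owns all the subgraphs $C_j$, and these replace the portal edges. Hence every sender is connected to each receiver outside the regions. It is also connected to each $p_j$, and through $C_j$ to each receiver in $\Omega_j$. The $S$ senders together pay for $D_j$ at most what the $S$ dummy receivers paid. So we have a uniform cover within the claimed cost, and Lemma 1 applies. □

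For an integer $\Lambda$, call a decomposition *$\Lambda$-bounded* if it has the following two properties.

- (a) There are a radius $\rho\ge0$ and nonempty sets $N_j\subseteq V$ such that $\Omega_j=\{v:\ell(v,N_j)\le\rho\}$ for all $j$. Moreover, $\sum_j|N_j|\le\Lambda$ and $\sum_j|\Pi_j|\le\Lambda$.
- (b) The number of receivers of $I_0$ lies between $S$ and $\Lambda S$.

The radius can be taken to be one of the distances $\ell(u,v)$. So for fixed $\Lambda$, all $\Lambda$-bounded decompositions can be listed in polynomial time.

**Theorem 6.** *For each $0<\eta\le1$ there is an integer $\Lambda$ such that every instance has a $\Lambda$-bounded decomposition with*

$$\sum_{j=0}^m OPT(I_j)\le(1+11\eta)\,OPT.$$

Given this theorem, the reduction is as follows. We may assume $\varepsilon\le1$.

**Algorithm 2.**

(1) *Put $\eta=\varepsilon/23$ and take $\Lambda$ from Theorem 6.*

(2) *For each $\Lambda$-bounded decomposition, compute a $(1+\eta)$-approximate uniform cover for $I_0$ by Algorithm 1, and $\alpha$-approximate solutions of $I_1,\dots,I_m$. Combine them by Lemma 7.*

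(3) *Return the cheapest solution found.*

*Proof of Theorem 2.* The running time is polynomial, and all SROB instances are posed on $G$ with the costs $c$. For the decomposition of Theorem 6, the combined solution costs at most

$$(1+\eta)\,\alpha\,(1+11\eta)\,OPT\le(1+\varepsilon)\,\alpha\,OPT.$$

If the SROB algorithm is randomized, this bound holds in expectation. □

It remains to prove Theorem 6. We use the following observation twice.

**Lemma 8.** *Let $\varphi$ be a nonnegative step function with $\int_0^\infty\varphi(x)\,dx\le1$, and let $a,\kappa>0$. Then $x\varphi(x)\le\kappa$ for some $x\in[a,ae^{1/\kappa}]$.*

*Proof.* Otherwise the integral of $\varphi$ over this interval exceeds $\int_a^{ae^{1/\kappa}}(\kappa/x)\,dx=1$. □

**Small and big receivers.** Put

$$K=4e^{1/\eta},\qquad\kappa=\eta/K,\qquad\Lambda=\big\lceil1+3e^{1/\kappa}/\kappa\big\rceil.$$

By (1), Lemma 8 applies to $\varphi(x)=|\{r\in\mathcal R:c(T_r)>x\}|/S$. It yields a number $\delta\in[\kappa e^{-1/\kappa},\kappa]$ such that the number $B$ of receivers with $c(T_r)>\delta$ satisfies

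$$\delta B\le\kappa S. \tag{5}$$

Call these receivers *big* and the others *small*. Note that $1+3/\delta\le\Lambda$. If no receiver is small, then $R=B\le S/\delta$, and the decomposition with $m=0$ proves the theorem. So assume that there are small receivers.

Let $N$ be an inclusionwise maximal set of small receivers whose pairwise distances exceed $3\delta$. For each sender $s$ and each $z\in N$, the node $\mu(s,z)$ of $T_s$ is within distance $\delta$ of $z$. For fixed $s$, these nodes therefore have pairwise distances greater than $\delta$. Applying Lemma 3 to a sender with $c(T_s)\le1$ gives

$$|N|\le1+2/\delta. \tag{6}$$

**Regions.** Given $\rho>0$, call two members of $N$ adjacent if their distance is at most $2\rho$. Let $N_1,\dots,N_m$ be the connected components of this graph. The regions $\Omega_j=\{v:\ell(v,N_j)\le\rho\}$ are then pairwise disjoint.

An edge is *internal* if both of its ends lie in the same region. It is *crossing* if it has an end in some region but is not internal. Let $x_s$ be the number of crossing edges of $T_s$, and let $T_s^{in}$ be the set of its internal edges.

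Consider an edge $e=uv$ with $\ell(u,N)\le\ell(v,N)$. If $\rho<\ell(u,N)$, neither end lies in a region. If $\rho\ge\ell(u,N)+c(e)$, both ends are within $\rho$ of the member of $N$ nearest to $u$, so $e$ is internal. Thus the radii for which $e$ is crossing lie in an interval of length $c(e)$.

By (1), the function $\rho\mapsto\frac1S\sum_s x_s$ therefore has integral at most 1. By Lemma 8, we can fix $\rho\in[4\delta,K\delta]$ for which the first of the following inequalities holds. The other two follow from $\delta\le\kappa$ and from (5).

$$\rho\sum_{s\in\mathcal S}x_s\le\eta S,\qquad\rho\le\eta,\qquad\rho B\le\eta S. \tag{7}$$

**Portals.** Let $s^*$ be a sender that minimizes $c(T_s^{in})+3\rho x_s$, and put

$$\Pi_j=\{\mu(s^*,z):z\in N_j\}.$$

Then $\Pi_j\subseteq\Omega_j$, and every node of $\Omega_j$ is within distance $\rho+\delta\le2\rho$ of $\Pi_j$.

By the maximality of $N$, a small receiver $r$ is within $3\delta$ of some set $N_j$. Since $\rho\ge4\delta$, its whole tree $T_r$ lies in $\Omega_j$. In particular, all receivers outside the regions are big. By (5) and (6), the instance $I_0$ has at least $S$ and at most $B+|N|S\le(1+3/\delta)S$ receivers. Hence the decomposition is $\Lambda$-bounded.

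Let $\mathcal R_{in}$ be the set of receivers of $I$ in the regions, and let $\mathcal R_{out}=\mathcal R\setminus\mathcal R_{in}$. Let $B_{in}$ and $B_{out}$ be the numbers of big receivers in these two sets.

**Lemma 9.** *The rent-or-buy instances satisfy*

$$\sum_{j=1}^m OPT(I_j)\le\sum_{s\in\mathcal S}\big(c(T_s^{in})+3\rho x_s\big)+\sum_{r\in\mathcal R_{in}}c(T_r)+2\rho B_{in}.$$

*Proof.* Deleting the crossing edges of $T_{s^*}$ leaves $x_{s^*}+1$ components. Each of them either lies in one region and has only internal edges, or avoids all regions.

Every component in $\Omega_j$ is within distance $2\rho$ of a component containing a portal of $\Pi_j$. Moreover, the portals belonging to adjacent members of $N_j$ are at distance at most $2\rho+2\delta\le3\rho$. So any two components in $\Omega_j$ are linked by a sequence of such components in which consecutive distances are at most $3\rho$.

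We can therefore add at most $x_{s^*}$ shortest paths in total, each of length at most $3\rho$, so that the components in each region become connected. This gives trees $C_1,\dots,C_m$ such that $C_j$ contains all nodes of $T_{s^*}$ in $\Omega_j$. By the choice of $s^*$,

$$S\sum_j c(C_j)\le S\big(c(T_{s^*}^{in})+3\rho x_{s^*}\big)\le\sum_{s\in\mathcal S}\big(c(T_s^{in})+3\rho x_s\big).$$

Use $C_j$ as the core for $I_j$. It contains $\Pi_j$, so the demands at the portals cost nothing. For a small receiver $r$ in $\Omega_j$, the node $\mu(s^*,r)$ lies in $\Omega_j$ and hence in $C_j$. Thus $\ell(r,C_j)\le c(T_r)$. A big receiver in $\Omega_j$ is within $2\rho$ of $\Pi_j$. Summing these bounds proves the lemma. □

**Lemma 10.** *The remaining instance satisfies*

$$OPT(I_0)\le\sum_{s\in\mathcal S}\big(c(T_s)-c(T_s^{in})+4\rho x_s+2\rho\big)+\sum_{r\in\mathcal R_{out}}c(T_r)+2\rho B_{out}.$$

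*Proof.* We construct a cover for $I_0$. For a sender $s$, call a node in a region a *gate* if it is $s$ itself or an end of a crossing edge of $T_s$. There are at most $2x_s+1$ gates. Let $E_s$ consist of the edges of $T_s$ that are not internal, all portal edges, and a shortest path from each gate to the portal set of its region. The cost of $E_s$ is at most the term for $s$ in the statement. Note that $E_s$ connects each gate in $\Omega_j$ to $p_j$.

We claim that $E_s$ connects $s$ to every node of $T_s$ outside the regions, and to every $p_j$. Consider a path in $T_s$ starting at $s$. Each maximal subpath within one region begins at a gate. It also ends at a gate, unless it is the final portion of the path. A subpath between two gates of $\Omega_j$ can be replaced by a connection through $p_j$. This proves the first assertion. For the second, apply the same replacements to the path from $s$ to $\mu(s,z)$ for some $z\in N_j$. The final portion of that path begins at a gate in $\Omega_j$, which is connected to $p_j$.

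By the claim, the dummy receivers need no edges. Let $r\in\mathcal R_{out}$. If $T_r$ avoids all regions, then each $E_s$ connects $s$ to $\mu(s,r)$, and we give $r$ the edges of $T_r$. Otherwise $T_r$ has a node in some $\Omega_j$. In this case we give $r$ the edges of $T_r$ and a path of length at most $2\rho$ from that node to $\Pi_j$, which every sender reaches. Since all receivers in $\mathcal R_{out}$ are big, the bound follows. □

*Proof of Theorem 6.* Add the inequalities of Lemmas 9 and 10. By (7) and $OPT=S$,

$$\sum_{j=0}^m OPT(I_j)\le OPT+7\rho\sum_{s\in\mathcal S}x_s+2\rho S+2\rho B\le(1+11\eta)\,OPT.\qquad\square$$

## 5. Lower bounds on the running time

We derive Theorem 3 from the following special case of a result of Manurangsi.

**Theorem 7** (see [20, Corollary 2]). *Assume randomized Gap-ETH, and let $f$ be any function. Suppose we are given an integer $k$ and a set system of size $N$, with the promise that $k$ of the sets cover the universe. No algorithm with running time $f(k)N^{o(k)}$ finds $k$ sets that cover at least two thirds of the universe.*

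Take such a set system. By replicating all elements equally often, we may assume that the universe has $u\ge10k$ elements. Let $G$ have a root $v_0$, a node for each set, and a node for each element. Join $v_0$ to every set, and join every set to its elements. All edges have cost 1.

Let $J$ be the SROB instance with buying factor $S=u$ and demand $10k$ at each element. As an instance of VPND, it has $R=10kS$. The core formed by $v_0$ and $k$ covering sets shows that $OPT(J)\le11ku$.

**Lemma 11.** *From a core whose solution of $J$ costs less than $11.2\,ku$, one can find in polynomial time $k$ sets covering at least $2u/3$ elements.*

*Proof.* Suppose that the core contains $j$ sets and $i$ elements, and that these $j$ sets leave $y$ elements uncovered. The core has $i+j$ edges. Every element in the core is covered, and every uncovered element is at distance at least 2 from the core. Since $u\ge10k$, the cost is at least

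$$u(i+j)+10k(u-i+y)\ge uj+10ku+10ky.$$

Hence $j<1.2\,k$ and $y<0.12\,u$. Assign each covered element to one of the $j$ sets that contains it. The $\min\{j,k\}$ sets with the most assigned elements cover at least $0.88u/1.2>2u/3$ elements. □

Next we make the instance balanced. Call the nodes, edges, and receivers of $J$ *old*, and put $K=20k$. Add three nodes $a,b,z$ and the following *new* edges:

- the edges $av_0$ and $ab$, of cost $K$ each;
- the edge $zb$ and an edge from $z$ to each element, of cost $2K$ each.

Move the $S$ senders from $v_0$ to $a$. Add $2R-S$ senders at $z$ and $R$ receivers at $b$. The resulting instance $J'$ has $2R$ senders and $2R$ receivers. Put $\Delta=(4R+2S)K$.

**Lemma 12.** *We have $OPT(J')\le\Delta+OPT(J)$. From a solution of $J'$ of cost $\Delta+\xi$ with $\xi<SK$, one can compute in polynomial time a solution of $J$ of cost at most $\xi$.*

*Proof.* Let $C$ be an optimal core for $J$. Give the senders at $a$ the edges $ab$, $av_0$, and $C$. Give the senders at $z$ no edges. Give each receiver its edge to $z$, and give each old receiver a shortest path to $C$ as well. This is a cover of cost $\Delta+OPT(J)$.

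For the second assertion, note that the thresholds are polynomially bounded. By Lemmas 1 and 2, we can compute a uniform tree cover of cost at most $\Delta+\xi<(4R+3S)K$. Let $T_a$ and $T_z$ be the trees of the senders at $a$ and at $z$. We distinguish two cases, and use $R\ge10S$ in both.

(A) *$T_z$ has an edge.* Then $c(T_z)\ge2K$. Suppose that $T_z$ contains both $b$ and an old node. Then it has two edges at $z$, or one edge at $z$ and both edges at $a$. In either case the cover costs at least $4K(2R-S)\ge(4R+3S)K$.

Otherwise $T_z$ misses $b$ or misses all old nodes. Then each of the $R$ receivers at $b$, or each of the $R$ old receivers, needs a new edge. The cover costs at least $2K(2R-S)+KR\ge(4R+3S)K$. So case (A) cannot occur.

(B) *$T_z$ is the single node $z$.* Then the tree of every receiver has an edge at $z$, and these edges cost $4RK$ in total. As the distance from $a$ to $z$ is $3K$, the tree $T_a$ must avoid $z$.

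A receiver's tree of cost less than $3K$ has exactly one new edge. For a receiver at $b$, such a tree is the edge $bz$. For an old receiver, it is a subtree of $G$ together with one edge to $z$. So if $T_a$ missed $b$ or missed all old nodes, then $R$ receivers would pay at least $3K$ each. The total would be at least $5RK$, which is too much.

Therefore $T_a$ consists of $ab$, $av_0$, and a subtree $C$ of $G$ containing $v_0$. Each old receiver $r$ pays at least $2K+\ell(r,C)$, where the distance is taken in $G$. If its tree costs less than $3K$, this follows from the description above. Otherwise it follows from $\ell(r,C)\le2\le K$. The cover thus costs at least $\Delta$ plus the cost of the solution of $J$ with core $C$. □

*Proof of Theorem 3.* The instance $J$ has one sending node and imbalance $10k$. A $1.01$-approximate solution costs at most $11.11\,ku$. Lemma 11 and Theorem 7 now give (i).

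For (ii), put $\varepsilon=1/(5000k)$. We have $OPT(J')\le\Delta+11ku\le851k^2u$. A $(1+\varepsilon)$-approximate solution of $J'$ therefore costs less than $\Delta+11.2\,ku$. Since $11.2\,ku<20ku=SK$, Lemmas 12 and 11 yield $k$ sets covering two thirds of the universe. A running time of $f(\varepsilon)|J'|^{o(1/\varepsilon)}$ would contradict Theorem 7. □
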